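# When Does the Youla–Kucera Parameter Inherit the Structure of the Controller?

Claude

*Autonomous unpublished manuscript*

**Abstract—** For triangular, Toeplitz, band, and symmetric systems, coprime factors are known for which a stabilizing controller has the required structure exactly when its Youla–Kucera parameter does. In this paper, we determine when such factors exist. The plant is strictly causal and may be unstable, and the structure confines the impulse response coefficients of the controller to an increasing sequence of subspaces. It is shown that the factors exist if and only if the structure is quadratically invariant and there is no unstable fixed mode. Without delay constraints, they can be generated by an observer of the order of the plant. Under quadratic invariance, we also characterize the plants that admit a stable structured stabilizing controller. For symmetric systems, an integer inequality on a matrix Cauchy index takes the place of parity interlacing. Examples show that the order bound fails with delays, and that the main equivalence fails for constraints that couple different coefficients.

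**Index Terms—** Coprime factorization, fixed modes, quadratic invariance, strong stabilization, structure.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\lambda=1/z$ | One-step delay. |
| Stable | Having no pole in the closed unit disc of the $\lambda$-plane. |
| Unimodular | Stable with a stable inverse. |
| $S_{\mathbb C}$ | Complex span of a space $S$ of real matrices. |
| $S(z)$ | Span of $S$ over the complex rational functions. |
| $\operatorname{spec}A$ | Set of eigenvalues of $A$. |
| $\operatorname{sig}$ | Number of positive minus number of negative eigenvalues. |

Plants and controllers are real, rational, causal, and discrete-time. The plant $P$ is strictly causal with $m$ inputs and $r$ outputs, and the feedback law is $u=Ky$.

## I. INTRODUCTION

Optimal controllers for large systems are commonly designed by searching over the Youla–Kucera parameter $Q$. A structural constraint on the controller $K$ is easiest to handle when it reappears unchanged as a constraint on $Q$. Qi, Salapaka, Voulgaris, and Khammash [1] showed that a suitable choice of coprime factors achieves this for triangular, triangular Toeplitz, band, and symmetric systems, including unstable ones (for the last class see also [2]). The constraint on $Q$ then survives truncation of the impulse response, and their converging bounds for multiobjective design rest on this fact. Each class in [1] has its own construction, and the authors point out that their list is incomplete. We ask for which plants and structures such factors exist.

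Later work on quadratic invariance (QI) gives convex descriptions of the structured stabilizing controllers, but does not answer this question. Rotkowitz and Lall [3] obtain a parameter with the structure of $K$ when a *stable* structured stabilizing controller is available. Sabău and Martins [4] remove that hypothesis, at the price of plant-dependent affine equations on $Q$. They recover the original sparsity constraint when the plant has block diagonal coprime denominators, and note that these need not exist. Plant-dependent affine equations also appear in the treatment of delays in [5] and in the system level and input–output parameterizations [6], [7]. Lessard, Kristalny, and Rantzer [8] extend the triangular construction of [1] to plants and controllers that share the pattern of a partial order.

Here we settle the question for all structures that constrain each impulse response coefficient separately. These include sparsity patterns, delay patterns, symmetries, repeated entries, and their combinations. The plant need not have the structure of the controller. Theorem 3.1 states that the parameter inherits the structure for some factorization exactly when QI holds and no unstable mode is fixed in the sense of Wang and Davison [9]. Thus, whenever they are feasible, the affine equations of [4], [5] can be turned into the original constraint by a change of factors. Without delay constraints, the standard observer formulas suffice on a minimal realization. The key step is that, under QI and in the absence of fixed modes, a constant structured gain either splits the spectrum or makes the state matrix zero.

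We then determine when the hypothesis of [3] holds. Strong stabilization has been characterized for unstructured controllers by parity interlacing [10] and for decentralized controllers in [11]. Theorem 4.1 shows that, for our structures under QI and without unstable fixed modes, the only obstruction lies on the real axis. Theorem 4.2 evaluates the obstruction for symmetric systems. In particular, a symmetric plant can be stabilizable by a constant gain and yet by no stable symmetric controller.

Section II describes the structures and their algebra. Section III constructs the parameterization, and Section IV treats stable controllers. Examples are given in Section V and conclusions in Section VI. Two proofs are deferred to the Appendix.

## II. CLASSES OF STRUCTURES

### A. Coefficientwise Structures

Let $S_0\subseteq S_1\subseteq\cdots\subseteq S_d=S_{d+1}=\cdots=:S$ be subspaces of $\mathbb R^{m\times r}$. They define the *coefficientwise structure*

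$$\mathcal S=\Big\{K=\sum_{t\ge0}K_t\lambda^t \text{ rational}:\ K_t\in S_t \text{ for all } t\Big\}.\tag{1}$$

This set is a module over the causal scalar transfer functions. We call it *delay-free* if $d=0$. Triangular, Toeplitz, and symmetric structures are delay-free. For the band structure of [1], $S_t$ consists of the block matrices of bandwidth $t$. The structure is *QI under $P$* if $KPK\in\mathcal S$ for all $K\in\mathcal S$ [3].

### B. Factorizations and Fixed Modes

We recall some standard facts [12], [13]. A doubly coprime factorization consists of stable matrices with $P=NM^{-1}=\tilde M^{-1}\tilde N$ and

$$\begin{bmatrix}\tilde X&-\tilde Y\\-\tilde N&\tilde M\end{bmatrix}\begin{bmatrix}M&Y\\N&X\end{bmatrix}=I.\tag{2}$$

The stabilizing controllers are exactly $K_Q=(Y+MQ)(X+NQ)^{-1}$ with $Q$ stable, and

$$(I-K_QP)^{-1}K_Q=(Y+MQ)\tilde M.\tag{3}$$

Since $P$ is strictly causal, $M,\tilde M,X,\tilde X$ have causal inverses. We say that the factorization **preserves** $\mathcal S$ if, for every stable $Q$,

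$$K_Q\in\mathcal S\iff Q\in\mathcal S.$$

Let $P=C\Phi B$ with $\Phi=(zI-A)^{-1}$. Gains for which $A+BF$ and $A+LC$ are stable give the *observer-based* factorization

$$\begin{bmatrix}M&Y\\N&X\end{bmatrix}=I+\begin{bmatrix}F\\C\end{bmatrix}(zI-A-BF)^{-1}\begin{bmatrix}B&-L\end{bmatrix}.\tag{4}$$

It satisfies

$$M^{-1}=I-F\Phi B,\qquad \tilde M^{-1}=I-C\Phi L,\qquad Y=-MF\Phi L.\tag{5}$$

A number $a$ is a *fixed mode* of $(A,B,C)$ if $a\in\operatorname{spec}(A+BKC)$ for every $K\in S$. Replacing $S$ by $S_{\mathbb C}$ does not change this notion. If $a$ is not fixed, then $a\notin\operatorname{spec}(A+BKC)$ for an open dense set of $K\in S$. For any rational $K$,

$$\det(I-KP)=\frac{\det(zI-A-BKC)}{\det(zI-A)}.\tag{6}$$

For a minimal realization, $\det M/\det(zI-A)$ has no zeros or poles in $1\le|z|<\infty$. Hence, for $|a|\ge1$,

$$a\text{ is not fixed}\iff M-KN\text{ is invertible at }z=a\text{ for some }K\in S_{\mathbb C}.\tag{7}$$

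### C. Algebraic Consequences of Quadratic Invariance

Let $\mathcal T$ be one of $S$, $S_{\mathbb C}$, $S(z)$, $\mathcal S$. Its scalars are, respectively, the real numbers, the complex numbers, the complex rational functions, and the causal real rational functions. Let $\mathcal T^\sharp$ be the module of matrices $G$ over these scalars such that $KGK\in\mathcal T$ for all $K\in\mathcal T$. The next lemma collects identities familiar from [3], [14] and from the theory of Jordan pairs [15].

**Lemma 2.1:** Let $K,K'\in\mathcal T$ and $G\in\mathcal T^\sharp$.

1. $(KG)^jK\in\mathcal T$ and $(GK)^jG\in\mathcal T^\sharp$ for all $j\ge0$.
2. $(I-KG)K'(I-GK)\in\mathcal T$.
3. If $I-KG$ is invertible over the scalars, then $(I-KG)^{-1}K\in\mathcal T$ and $(I-GK)^{-1}G\in\mathcal T^\sharp$.

*Proof:* By polarization, $K\circ K':=KGK'+K'GK\in\mathcal T$. We have

$$2(KG)^{j+1}K=K\circ\big((KG)^jK\big),\qquad 2KGK'GK=K\circ(K\circ K')-(KGK)\circ K'.$$

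The first identity gives the first half of 1). The second gives 2) and shows that $GK'G\in\mathcal T^\sharp$. We may therefore exchange the roles of $K$ and $G$ to obtain the second half of 1). Part 3) follows from 1) and the Cayley–Hamilton theorem. ∎

If $\mathcal S$ is QI under $P$, part 3) applied to $\pm P$ shows that $K\in\mathcal S$ if and only if $(I-KP)^{-1}K\in\mathcal S$. By (3), a factorization then preserves $\mathcal S$ provided that

$$M\mathcal S\tilde M=\mathcal S\qquad\text{and}\qquad Y\tilde M\in\mathcal S.\tag{8}$$

After polarization, membership in $S(z)^\sharp$ can be tested on pairs of basis elements of $S$. This gives constant linear equations, so $S(z)^\sharp=S^\sharp(z)$. Testing QI on $\lambda^dK$ with $K\in S$ shows that QI implies $P\in S^\sharp(z)$. Finally, $S(z)$ and $S^\sharp(z)$ are defined by constant linear equations, so each contains all principal parts of its elements.

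## III. CONTROLLER PARAMETERIZATION

**Theorem 3.1:** Let $P$ be strictly causal with a minimal realization $(A,B,C)$ of order $n$, and let $\mathcal S$ be a coefficientwise structure. The following statements are equivalent.

1. Some doubly coprime factorization of $P$ preserves $\mathcal S$.
2. $\mathcal S$ is QI under $P$ and contains a stabilizing controller.
3. $\mathcal S$ is QI under $P$, and there is no fixed mode in $|z|\ge1$.

If these hold and $\mathcal S$ is delay-free, then there are gains $F,L$ for which the observer-based factorization (4) preserves $\mathcal S$. In particular, the stabilizing controller $-F(zI-A-BF-LC)^{-1}L$, of order at most $n$, belongs to $\mathcal S$.

The implications 1) ⇒ 2) ⇒ 3) are proved in the Appendix. This section proves 3) ⇒ 1) and the last assertion. All points in this section are values of $z$.

### A. Admissible Pairs

Call a pair $(U,V)$ of invertible rational matrices *admissible* if $US(z)V=S(z)$. By a dimension count, inclusion is enough. Admissible pairs form a group with product $(U_2U_1,V_1V_2)$. They also satisfy $VS^\sharp(z)U=S^\sharp(z)$, because

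$$K(VGU)K=U^{-1}(UKV)G(UKV)V^{-1}.$$

An *elementary pair* is $(I-KG,\,I-GK)$, where $K\in S$ and $G\in S^\sharp(z)$ is real and strictly causal. It is admissible by Lemma 2.1.

For $G\in S^\sharp(z)$ and $a\in\mathbb C$, let $\nu_a(G)$ be the largest pole order of $\det(I-KG)$ at $a$, taken over all $K\in S(z)$ analytic at $a$. This number lets us track fixed modes as the realization changes.

**Lemma 3.1:** Let $G\in S^\sharp(z)$.

1. If $(A,B,C)$ is any realization of $G$, an eigenvalue $a$ of $A$ is not fixed if and only if $\nu_a(G)$ equals its algebraic multiplicity.
2. If $H\in S^\sharp(z)$ is analytic at $a$, then $\nu_a(G+H)=\nu_a(G)$.
3. If $(U,V)$ is admissible, and $U,V$ are analytic and invertible at $a$, then $\nu_a(VGU)=\nu_a(G)$.

*Proof:* Part 1) follows from (6), and part 3) from $\det(I-KVGU)=\det(I-UKVG)$.

For 2), let $K$ attain $\nu_a(G)$. The Laurent coefficients of $\det(I-tKG)$ are polynomials in $t$. For all but finitely many $t$, therefore, $tK$ also attains $\nu_a(G)$ and $I+tKH$ is invertible at $a$. Then $K'=(I+tKH)^{-1}tK$ lies in $S(z)$, is analytic at $a$, and satisfies

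$$I-K'(G+H)=(I+tKH)^{-1}(I-tKG).$$

Thus $\nu_a(G+H)\ge\nu_a(G)$. The same argument applied to $G+H$ and $-H$ gives equality. ∎

### B. What a Constant Gain Can Do

We say that a real square matrix *splits* if its spectrum is not of the form $\{a,\bar a\}$, where $a$ may be real. Such a matrix is similar over $\mathbb R$ to $\operatorname{diag}(A_1,A_2)$, with nonempty blocks having disjoint spectra. The matrices that do not split form a closed set.

**Lemma 3.2:** Let $(A,B,C)$ have positive order and no fixed modes, with $C\Phi B\in S^\sharp(z)$. Then there is $K\in S$ such that $A+BKC$ either splits or is zero.

*Proof:* Put $\mathcal J=BSC$ and suppose that $A+Z$ splits for no $Z\in\mathcal J$. Since $CB$ and $CAB$ lie in $S^\sharp$, the space $\mathcal J$ contains $Z^j$ for $j\geq1$ and $ZAZ$ whenever it contains $Z$.

The matrix $Z=\lim_{t\to\infty}(A+tZ)/t$ does not split, so it is either invertible or nilpotent. If some $Z\in\mathcal J$ is invertible, the Cayley–Hamilton theorem gives $I\in\mathcal J$. Then $A=IAI\in\mathcal J$, and $A+BKC=0$ for some $K\in S$.

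Otherwise, every $Z\in\mathcal J$ has $\operatorname{tr}Z=\operatorname{tr}Z^2=0$. Let $n$ be the order, and let $\alpha\pm i\beta$ be the eigenvalues of $A+Z$. Then

$$n\alpha=\operatorname{tr}A,\qquad n(\alpha^2-\beta^2)=\operatorname{tr}A^2+2\operatorname{tr}(AZ).$$

Hence $\alpha$ does not depend on $Z$, and the linear functional $\operatorname{tr}(AZ)$ is bounded above on $\mathcal J$. It must vanish, so $\beta^2$ does not depend on $Z$ either. All eigenvalues of $A$ are then fixed, a contradiction. ∎

### C. Delay-Free Structures

We now move the eigenvalues one group at a time, as in classical modal control. The feedback and observer gains are chosen together so that admissibility is retained.

**Lemma 3.3:** Let $(A,B,C)$ have no fixed modes, with $G=C\Phi B\in S^\sharp(z)$. There are real $F,L$ such that $A+BF$ and $A+LC$ are nilpotent and

$$(U,V)=(I-F\Phi B,\ I-C\Phi L)$$

is a product of elementary pairs.

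*Proof:* We use induction on the order $n$, the case $n=0$ being trivial.

For $K\in S$, the system $(A+BKC,B,C)$ again satisfies the hypotheses, by Lemma 2.1. Suppose that $F',L'$ solve the problem for it, with pair $(U',V')$. Then $F=F'+KC$ and $L=L'+BK$ solve the original problem, since

$$U=U'(I-KG),\qquad V=(I-GK)V'.$$

If $A+BKC=0$, take $F'=0$ and $L'=0$. Otherwise, by Lemma 3.2, we may assume that $A$ splits. Splitting is an open condition and $0$ is not fixed, so we may also assume that $A$ is invertible.

Write $A=\operatorname{diag}(A_1,A_2)$ with disjoint spectra, and partition $B,C$ accordingly. Put $\Phi_i=(zI-A_i)^{-1}$ and $G_i=C_i\Phi_iB_i$. Each $G_i$ is a sum of principal parts of $G$, so it lies in $S^\sharp(z)$. By Lemma 3.1, neither subsystem has fixed modes. The induction hypothesis gives $F_1,L_1,U_1,V_1$ for the first subsystem. The matrices $U_1^{\pm1},V_1^{\pm1}$ have poles only in $\operatorname{spec}A_1\cup\{0\}$, and are therefore analytic on $\operatorname{spec}A_2$.

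Since $A_2$ is invertible, the Sylvester equations

$$A_2T-T(A_1+B_1F_1)=B_2F_1,\qquad T'A_2-(A_1+L_1C_1)T'=L_1C_2$$

have real solutions. Set $B'=B_2+TB_1$ and $C'=C_2+C_1T'$. Then $B'F_1=A_2T-TA_1$ and $L_1C'=T'A_2-A_1T'$, which give

$$B'U_1=B_2+(zI-A_2)T\Phi_1B_1,\qquad V_1C'=C_2+C_1\Phi_1T'(zI-A_2).\tag{9}$$

Let $G'=C'\Phi_2B'$. By (9), $V_1G'U_1-G_2$ is analytic on $\operatorname{spec}A_2$. Thus $G'$ is the sum of the principal parts of $V_1^{-1}G_2U_1^{-1}$ on that set, and so $G'\in S^\sharp(z)$. Lemma 3.1 gives $\nu_a(G')=\nu_a(G_2)$ for $a\in\operatorname{spec}A_2$. Consequently, $(A_2,B',C')$ has no fixed modes.

The induction hypothesis now gives $F_2,L_2,U_2,V_2$ for $(A_2,B',C')$. Define

$$F=\begin{bmatrix}F_1+F_2T&F_2\end{bmatrix},\qquad L=\begin{bmatrix}L_1+T'L_2\\L_2\end{bmatrix}.$$

By (9), $U=U_2U_1$ and $V=V_1V_2$. Both have determinant $z^n/\det(zI-A)$, so $A+BF$ and $A+LC$ are nilpotent. ∎

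Now assume statement 3) of Theorem 3.1. Write $A=\operatorname{diag}(A_u,A_s)$, where $A_u$ carries the eigenvalues in $|z|\ge1$. By Lemma 3.1, the subsystem $(A_u,B_u,C_u)$ satisfies the hypotheses of Lemma 3.3. Extend the resulting gains by zeros to obtain $F,L$. The matrices $A+BF$ and $A+LC$ are block triangular and stable. By (5), $(M,\tilde M)=(U^{-1},V^{-1})$ is admissible.

It remains to examine $W:=F\Phi L$, which is strictly causal and has poles only in $\operatorname{spec}A_u$. Choose $K\in S$ such that $\Phi_K=(zI-A-BKC)^{-1}$ is analytic on $\operatorname{spec}A_u$. Put $R=(I-KP)^{-1}K\in S(z)$. The identities

$$R=K+KC\Phi_KBK,\quad \Phi BR=\Phi_KBK,\quad RC\Phi=KC\Phi_K,\quad \Phi BRC\Phi=\Phi_K-\Phi$$

yield

$$W+URV=K+(F-KC)\Phi_K(L-BK).$$

The right side is analytic on $\operatorname{spec}A_u$. Hence $W$ is a sum of principal parts of $-URV\in S(z)$. Therefore,

$$W\in S(z)\qquad\text{and}\qquad Y\tilde M=-MW\tilde M\in S(z).\tag{10}$$

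When $d=0$, the structure $\mathcal S$ is the set of real causal elements of $S(z)$. Both conditions in (8) then hold, which proves the delay-free case.

### D. Structures With Delays

For $d>0$, we correct the factorization just obtained. In this subsection, $\equiv$ denotes equality modulo $\lambda^d$.

**Lemma 3.4:** If $(U,V)$ is a product of elementary pairs, there is an admissible pair $(E,\tilde E)$ of real unimodular matrices with $E\equiv U$ and $\tilde E\equiv V$.

*Proof:* It suffices to treat one pair $(I-KG,I-GK)$. Let $\Pi$ be the truncation modulo $\lambda^d$ of the formal series $\sum_{j\ge1}(GK)^{j-1}G/j$, and set

$$\hat G=\sum_{j\ge1}(-\Pi K)^{j-1}\Pi/j!.$$

This function is entire in $\lambda$, and its coefficients lie in $S^\sharp$ by Lemma 2.1. Moreover,

$$I-K\hat G=e^{-K\Pi}\equiv I-KG,\qquad I-\hat GK=e^{-\Pi K}\equiv I-GK.$$

Replace $\hat G$ by a sufficiently long Taylor polynomial. The congruences and the invertibility on $|\lambda|\le1$ are retained, and the resulting pair is elementary. ∎

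Let $Q_*$ be the truncation of $W$ modulo $\lambda^d$. Multiply (4) on the right by the unimodular matrix

$$\begin{bmatrix}E&Q_*\tilde E^{-1}\\0&\tilde E^{-1}\end{bmatrix}.$$

The result is a doubly coprime factorization with

$$M'=ME,\qquad \tilde M'=\tilde E\tilde M,\qquad Y'\tilde M'=M(Q_*-W)\tilde M.$$

The pair $(M',\tilde M')$ is admissible and congruent to $(I,I)$. It therefore maps $S(z)$ onto itself without changing the first $d$ coefficients of a causal element. Hence $M'\mathcal S\tilde M'=\mathcal S$. By (10), $Y'\tilde M'$ lies in $S(z)$. It is divisible by $\lambda^d$, so it lies in $\mathcal S$. Thus (8) holds, and 3) ⇒ 1) is proved. ∎

*Remark:* With these factors, the structured closed-loop maps depend affinely on a stable parameter whose $t$th coefficient ranges over $S_t$. This constraint is preserved by truncation and by coefficientwise limits, which are the properties of the structure used in [1, Sec. V]. Under its other standing assumptions, the multiobjective procedure of [1] therefore applies to every plant and structure satisfying Theorem 3.1.

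## IV. STABLE STRUCTURED CONTROLLERS

We next compare Theorem 3.1 with the parameterization of [3], which starts from a stable structured stabilizing controller. In this section and the next, points are values of $\lambda$. A stable $K$ stabilizes $P=NM^{-1}$ if and only if $M-KN$ is unimodular [12].

### A. Reduction to the Real Axis

**Theorem 4.1:** Let the coefficientwise structure $\mathcal S$ be QI under the strictly causal plant $P$. Then $\mathcal S$ contains a stable stabilizing controller if and only if both of the following hold.

1. There is no unstable fixed mode.
2. There is a continuous map $\kappa:[-1,1]\to S$ such that $M(x)-\kappa(x)N(x)$ is invertible for every $x\in[-1,1]$.

The controller can then be chosen with a finite impulse response.

*Proof:* Necessity follows from (7) and by restricting the controller to $[-1,1]$. Sufficiency is proved in the Appendix. ∎

### B. Symmetric Structures

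Let $P=P^{\mathsf T}$, and let $\mathcal S$ consist of all symmetric controllers. By Rellich's theorem, a real analytic symmetric matrix on an interval has a real analytic orthogonal diagonalization [16, Ch. II, Sec. 6]. After clearing a scalar denominator, this gives

$$P(x)=O(x)\operatorname{diag}\big(p_1(x),\dots,p_m(x)\big)O(x)^{\mathsf T},$$

with the $p_i$ meromorphic near $[-1,1]$. Put

$$Z(x)=\{i:p_i(x)=0\},\qquad \rho(x)=m-|Z(x)|.$$

Away from poles, $\rho(x)=\operatorname{rank}P(x)$. The set $Z(x)$ is constant except at finitely many points. Hence there is a unique integer step function $\sigma$ on $[-1,1]$ such that $\sigma(0)=0$ and, for every $x$,

$$\sigma(y)=\sigma(x)+\sum_{i\in Z(x)}\operatorname{sgn}p_i(y)\qquad\text{for all }y\text{ near }x.\tag{11}$$

**Theorem 4.2:** A strictly causal symmetric plant is stabilized by a stable symmetric controller if and only if $|\sigma(x)|\le\rho(x)$ for all $x\in[-1,1]$.

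*Proof:* QI is immediate. We first check condition 1) of Theorem 4.1. At any point of the closed disc, $N^{\mathsf T}M$ is a complex symmetric matrix that vanishes on $\ker N$. Every such matrix has the form $N^{\mathsf T}KN$ with $K$ symmetric. We can therefore choose a symmetric $K$ for which $N^{\mathsf T}(M-KN)$ has kernel exactly $\ker N$. Then $(M-KN)v=0$ forces $Nv=0$ and $Mv=0$, so $v=0$. By (7), there is no unstable fixed mode.

For condition 2), write $p_i=b_i/a_i$ with analytic $a_i,b_i$ having no common zeros. The matrices

$$\begin{bmatrix}M\\N\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}O\operatorname{diag}(a_i)\\O\operatorname{diag}(b_i)\end{bmatrix}$$

have full column rank everywhere. Their ranges agree away from the poles of $P$, and hence everywhere by continuity. Put $\kappa'=O^{\mathsf T}\kappa O$. Then $M-\kappa N$ is invertible exactly when $\operatorname{diag}(a_i)-\kappa'\operatorname{diag}(b_i)$ is. This in turn holds exactly when the symmetric matrix

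$$\Gamma(x)=\big[\delta_{ij}/p_i(x)-\kappa'_{ij}(x)\big]_{i,j\notin Z(x)}$$

of size $\rho(x)$ is invertible.

Suppose that $\kappa'$ is continuous near $x$ and $\Gamma(x)$ is invertible. For $y$ near $x$, scale row and column $i$ of $\Gamma(y)$ by $|p_i(y)|^{1/2}$, for each $i\in Z(x)\setminus Z(y)$. As $y\to x$ from either side, the scaled matrix tends to the direct sum of $\Gamma(x)$ and the signs of these $p_i(y)$. Thus $\Gamma(y)$ is invertible and $\operatorname{sig}\Gamma$ obeys (11) at $x$.

Since $P(0)=0$, the matrix $\Gamma(0)$ is empty. If condition 2) holds, it follows that $\operatorname{sig}\Gamma=\sigma$, and so $|\sigma|\le\rho$.

Conversely, assume $|\sigma|\le\rho$. By (11), $\sigma$ and $\rho$ have the same parity. At each exceptional point $x$ and at $x=\pm1$, we can thus choose $\kappa'(x)$ so that $\Gamma(x)$ is invertible with signature $\sigma(x)$. Keep $\kappa'$ constant on a small neighborhood of each such point. On each remaining interval $Z$ is constant, and the two end values of $\Gamma$ have equal signature by (11). Invertible real symmetric matrices of a given size and signature form a path-connected set. A path joining the end values determines the entries of $\kappa'$ that occur in $\Gamma$, and the other entries can be interpolated linearly. This gives condition 2). ∎

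*Remark:* Let $\operatorname{Ind}_0^xP$ be the matrix Cauchy index [17]. It counts the jumps of the $p_i$ from $-\infty$ to $+\infty$, minus the opposite jumps, as $\lambda$ moves from $0$ to $x$. By (11), $\sigma-\operatorname{sig}P$ changes only across poles, and away from them

$$\sigma(x)=\operatorname{sig}P(x)-2\operatorname{Ind}_0^xP.$$

Parity interlacing [10] requires this index to be *even* wherever $P(x)=0$. Theorem 4.2 requires it to be *zero* at those points, and also bounds it at the others.

## V. EXAMPLES

### A. A Symmetric Plant With No Stable Symmetric Stabilizer

Let

$$P_\pm=\operatorname{diag}(g,\pm\lambda),\qquad g=\frac{\lambda(2\lambda-1)}{4\lambda-1}.$$

The symmetric gain

$$K=\begin{bmatrix}-8&4\sqrt2\\4\sqrt2&-4\end{bmatrix}$$

gives $\det(I-KP_-)=1/(1-4\lambda)$, and so stabilizes $P_-$. The nonsymmetric gain $K\operatorname{diag}(1,-1)$ therefore stabilizes $P_+$.

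For $P_+$, however, $\sigma=2$ on $(0,1/2)$ and $\sigma(1/2)=3>1=\rho(1/2)$. No stable symmetric controller stabilizes it. Thus the sign of a stable, decoupled channel decides whether the hypothesis of [3] holds. Theorem 3.1 applies to both plants. Its construction can be carried out with $M=\tilde M=\operatorname{diag}(1-4\lambda,1)$ and central controller $\operatorname{diag}\big(-32\lambda/(1+4\lambda-16\lambda^2),\,0\big)$.

### B. Delays Can Force Factors of High Order

Take $S_0=S_1=\mathbb RI_2$, let $S_2=S$ be the diagonal matrices, and let

$$P=\operatorname{diag}\big(\lambda^2/(1-a\lambda),\,0\big),\qquad a>1.$$

Statement 3) of Theorem 3.1 holds, with $n=d=2$.

For any preserving factorization, (3) gives $MQ\tilde M\in\mathcal S$ for all stable $Q\in\mathcal S$. Thus $M\tilde M\in\mathcal S$, and $M$ normalizes the diagonal matrices. It follows that $M$ and $\tilde M$ are both diagonal or both antidiagonal. Write $M\tilde M=\operatorname{diag}(\mu_1,\mu_2)$. By coprimeness, the only zero of $\mu_1$ in the closed disc is a double zero at $1/a$, and $\mu_2$ has none.

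Let $k$ be the sum of the McMillan degrees of $M$ and $\tilde M$. Each $\mu_i$ has at most $k$ zeros and $k$ poles. Each zero or pole outside the disc contributes at most $1$ in modulus to the logarithmic derivative at $0$. Therefore,

$$|\mu_1'(0)/\mu_1(0)+2a|\le2k,\qquad |\mu_2'(0)/\mu_2(0)|\le2k.$$

Membership in $\mathcal S$ makes the two logarithmic derivatives equal, so $k\ge a/2$. With delays, no bound in terms of $n$, $d$, and the dimensions is possible.

### C. A Constraint That Couples Coefficients

Let $\mathcal R$ consist of the matrices $fI+hJ$, where $f,h$ are causal scalars and

$$J=\begin{bmatrix}0&3\lambda-1\\2-3\lambda&0\end{bmatrix}.$$

This is a commutative ring, but it is not of the form (1). It contains $P=\lambda J/(3\lambda-1)$, and so is QI under $P$. It also contains $K=-3J/(3\lambda-1)^2$. This controller is stabilizing, since $(I-PK)^{-1}=(3\lambda-1)^2I$ and its products with $P$ and $K$ are polynomial.

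Nevertheless, no factorization preserves $\mathcal R$. If one did, (3) would give $M\tilde M,\ MJ\tilde M\in\mathcal R$. Then $MJM^{-1}$ would be a rational combination of $I$ and $J$ with trace zero and square $J^2$, hence equal to $\pm J$. Either $M$ or $M\operatorname{diag}(1,-1)$ would commute with $J$, and so would equal $fI+hJ$. The functions $f,h$ are stable because $M$ is. Thus

$$\pm\det M=f^2-h^2(3\lambda-1)(2-3\lambda).$$

The right side is nonnegative at $\lambda=0$ and at $\lambda=1$. But the only zero of $\det M$ in the closed disc is a simple zero at $1/3$, so its values at $0$ and $1$ have opposite signs. This is a contradiction.

## VI. CONCLUSION AND DISCUSSION

For strictly causal plants and coefficientwise structures, the Youla–Kucera parameter can be made to inherit the controller structure exactly when QI holds and structured stabilization is possible. Without delays, an observer of the order of the plant is enough. A stable structured stabilizer requires an additional condition on the real axis, which already fails for a third-order symmetric plant.

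The results concern the structure of transfer matrices. We have not studied the numerical conditioning of the construction or the distribution of controller states over a network. For constraints that couple coefficients, Section V-C exhibits a parity obstruction, and a full characterization remains to be found.

## APPENDIX

### A. Proof of 1) ⇒ 2) ⇒ 3) in Theorem 3.1

The first implication parallels the necessity of QI for convexity [18]. Assume 1). The central controller $K^c=YX^{-1}=\tilde X^{-1}\tilde Y$ is stabilizing and lies in $\mathcal S$. Put $G=N\tilde X=P(I-K^cP)^{-1}$. For stable $Q\in\mathcal S$, let $\Delta=\tilde X^{-1}QX^{-1}$. By (2),

$$K_{tQ}=K^c+t\Delta(I+tG\Delta)^{-1}\in\mathcal S\qquad\text{for all }t\in\mathbb R.$$

Since $G$ is strictly causal, each impulse response coefficient is a polynomial in $t$. The terms of degree one and two give $\Delta\in\mathcal S$ and $\Delta G\Delta\in\mathcal S$.

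For each $k$, the map $Q\mapsto\Delta$ induces an injective linear map of the finite-dimensional space $S_0\times\cdots\times S_{k-1}$ into itself. It is therefore onto. Every $K\in\mathcal S$ thus agrees modulo $\lambda^k$ with some such $\Delta$, and $KGK$ agrees modulo $\lambda^k$ with an element of $\mathcal S$. Since $k$ is arbitrary, $G\in\mathcal S^\sharp$. Lemma 2.1 gives $P=(I+GK^c)^{-1}G\in\mathcal S^\sharp$, which proves 2).

Assume 2), and let $K\in\mathcal S$ be stabilizing. We can write $K=X_1^{-1}Y_1$ with $X_1,Y_1$ stable and $X_1M-Y_1N=I$. Regard these as functions of $z$, and fix $|a|\ge1$. For $w\ne a$ close to $a$, both $X_1(w)$ and $X_1(w)M(a)-Y_1(w)N(a)$ are invertible. Hence $M(a)-K(w)N(a)$ is invertible, with $K(w)\in S_{\mathbb C}$. By (7), $a$ is not fixed. ∎

### B. Proof of Sufficiency in Theorem 4.1

We first remove the real unstable closed-loop poles, and then remove the others by an exponential correction. The second step is in the spirit of the Oka principle [19], but uses only the following one-variable fact [20, Th. 1.4.5]. For open sets $\Omega_0,\Omega_1\subseteq\mathbb C$, every analytic function on $\Omega_0\cap\Omega_1$ is the difference of a function analytic on $\Omega_0$ and one analytic on $\Omega_1$.

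*Step 1: An initial controller.* Since $N(0)=0$ and $M(0)$ is invertible, a cutoff makes $\kappa$ vanish near $0$ without violating condition 2). Approximate the continuous function $\kappa(x)/x^d$ by a polynomial with coefficients in $S$, and multiply by $\lambda^d$. This gives a polynomial $K\in\mathcal S$, divisible by $\lambda^d$, such that $\delta=\det(M-KN)$ has no zero on $[-1,1]$.

Put $q=\det M$. By (7), adding $\lambda^d\Delta$ to $K$, for a small generic $\Delta\in S$, ensures also that $\delta$ and $q$ have no common zero in the closed disc. Choose a slightly larger open disc $\Omega$, centered at $0$, on which $M,N$ are analytic and $\delta,q$ have no further zeros.

*Step 2: A cover of $\Omega$.* Let $G=KP$ and $\chi(\lambda,w)=\det(wI-G(\lambda))$. Choose a finite set $\Xi$ that contains the zeros of $q\delta$ and is invariant under conjugation. Enlarge it so that, off $\Xi$, the distinct roots of $w\chi(\lambda,w)$ are locally analytic in $\lambda$ with constant multiplicities. On $\Omega\setminus\Xi$ no root equals $1$, because $\chi(\lambda,1)=\delta/q$.

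From each zero of $\delta$ in the upper half of $\Omega$, draw a ray going upward. Choose a common direction such that no ray meets a second point of $\Xi$, and add the conjugate rays. Let $\Omega_1$ be $\Omega$ with the rays removed. Let $\Omega_0$ be the set of points of $\Omega$ at distance less than $\varepsilon$ from a ray.

For small $\varepsilon$, the components of $\Omega_0$ are convex, miss the real axis, and meet $\Xi$ only at the starting points of the rays. Thus $q\ne0$ on $\Omega_0$ and $\delta\ne0$ on $\Omega_1$. The components of $\Omega_0\cap\Omega_1$ are simply connected and avoid $\Xi$.

*Step 3: A logarithm on the overlap.* On each component of $\Omega_0\cap\Omega_1$, the roots of $w\chi$ are single-valued. Choose a branch of $\log(1-w)$ along each root, with value $0$ at the root $w=0$, and make conjugate choices on conjugate components. Hermite interpolation of these branches gives a polynomial $wc(\lambda,w)$ in $w$, with analytic coefficients and $\deg_wc\le m-1$, such that

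$$e^{wc}-(1-w)\ \text{ is divisible by }\ w\chi\tag{12}$$

as an entire function of $w$.

Apply the splitting fact to the coefficients of $c/q^m$. We obtain $c=\alpha-\beta$, where $\alpha,\beta$ are polynomials in $w$ of degree at most $m-1$. Their coefficients are $q^m$ times functions analytic on $\Omega_0$ and $\Omega_1$, respectively. Averaging with the conjugate splitting makes each coefficient satisfy $f(\bar\lambda)=\overline{f(\lambda)}$.

*Step 4: The corrected controller.* With $\psi(v)=(e^v-1)/v$, define the entire functions of $w$

$$\varphi_0=\frac{1-e^{w\alpha}}{w},\qquad \varphi_1=\frac{1-(1-w)e^{w\beta}}{w}=1-(1-w)\beta\,\psi(w\beta).$$

By (12), $\varphi_1-\varphi_0$ is divisible by $\chi$ on the overlap. By the Cayley–Hamilton theorem, the formulas $\hat K=\varphi_i(G)K$ on $\Omega_i$ agree there.

On $\Omega_0$ the matrix $G$ is analytic. Since $qG=KN\operatorname{adj}M$ is analytic on $\Omega$, both $\beta(G)$ and $G\beta(G)$ are analytic on $\Omega_1$. Hence $\hat K$ is analytic on all of $\Omega$. It takes values in $S_{\mathbb C}$ by Lemma 2.1 and continuity, has real Taylor coefficients, and is divisible by $\lambda^d$. Finally,

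$$M-\hat KN=\begin{cases}e^{G\alpha(G)}M&\text{on }\Omega_0,\\[2pt] e^{G\beta(G)}(M-KN)&\text{on }\Omega_1.\end{cases}$$

This matrix is invertible throughout $\Omega$. A sufficiently long Taylor polynomial of $\hat K$ therefore belongs to $\mathcal S$ and stabilizes $P$. ∎
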